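# Consistent estimation of the Kullback–Leibler discrepancy of arbitrary estimators in smooth Poisson regression and deconvolution

Claude

*Autonomous unpublished manuscript*

**Keywords:** Kullback–Leibler discrepancy; Poisson regression; Inverse problem; Loss estimation; Estimator selection

## Abstract

A function of Sobolev smoothness $s>1/2$ is observed through $n$ Poisson counts, directly or after a circular convolution with degree of ill-posedness $\beta$. The function and the Poisson means lie between known positive bounds. We show that the realized Kullback–Leibler discrepancy of any estimator, however unstable, can be estimated from the same data with vanishing relative error, as long as it is of larger order than $n^{-4s/(4s+4\beta+1)}$. This level cannot be lowered, even for a constant estimator. If $s$ is only known to lie in a compact interval, the sharp level is obtained by replacing $n$ with $n/\sqrt{\log\log n}$. The estimates hold simultaneously for polynomially many estimators. Minimizing them gives an asymptotically optimal choice whenever the smallest discrepancy is of larger order than that level.

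## 1. Introduction

Hannig and Lee (2006) considered independent counts $y_j\sim\mathcal P(f_j)$, where the $f_j$ are the values of a periodic function at $x_j=j/n$, $j=0,\dots,n-1$. They proposed to tune a kernel estimator $\hat f$ by estimating its Kullback–Leibler (KL) discrepancy

$$\Delta_{KL}(\hat f,f)=\frac1n\sum_{j=0}^{n-1}d(\hat f_j,f_j),\qquad d(a,b)=b-a+a\log(a/b).$$

Their consistency theorem, as corrected by Szkutnik and Grzyb (2012), says that the ratio of the estimated to the true discrepancy tends to one in probability. Among its assumptions, $f$ is Lipschitz and bounded away from zero, and the bandwidth $h$ is deterministic, with $nh=o(n^{1/3}\log^{-2/3}n)$.

For such bandwidths, however, the variance of $\hat f_j$ is of larger order than $n^{-1/3}$, while the minimax rate is $n^{-2/3}$. The theorem therefore does not reach a well-tuned estimator. Nor does it cover data-driven bandwidths, nonlinear estimators, or the inverse problem $f=\mathcal Ag$ mentioned by Szkutnik and Grzyb (2012), in which $g$ is often reconstructed by an iterative method such as the EM algorithm. This leaves a general question: for which estimators, and down to what size, can the discrepancy be recovered from the data that produced the estimate?

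We study it in the following model. Functions are identified with their vectors of grid values, with $\langle u,v\rangle=n^{-1}\sum_ju_jv_j$, the corresponding norm $\|\cdot\|$, and Fourier coefficients $c_k(u)=n^{-1}\sum_ju_je^{-2\pi\mathrm ikx_j}$, $-n/2<k\le n/2$. We observe a vector $y\sim\mathcal P(f)$ of independent counts, where $f=\mathcal Ag$. The matrix $\mathcal A$ is known, real and circulant, with $c_k(\mathcal Au)=\lambda_kc_k(u)$ and

$$\lambda_0=1,\qquad A^{-1}|k|^{-\beta}\le|\lambda_k|\le A|k|^{-\beta}\quad(k\ne0),\tag{1}$$

for constants $A\ge1$ and $\beta\ge0$. For $s>1/2$ and constants $0<m<M$, $L>0$, let

$$\mathcal G_s=\Big\{g:\ m\le g_j\le M,\ \ m\le(\mathcal Ag)_j\le M\ \text{ for all }j,\ \ \sum_k|k|^{2s}|c_k(g)|^2\le L^2\Big\}.$$

The constants $m,M,A,\beta$ are treated as known. The setting of Hannig and Lee corresponds to $\mathcal A=I$, $\beta=0$ and $s=1$, since a periodic function with Lipschitz constant $4L$ satisfies the last constraint.

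An *estimator* is any map from count vectors to $[0,\infty)^n$. Let $\hat g^{(1)},\dots,\hat g^{(N)}$ be estimators, and let $\Delta_i=\Delta_{KL}(\hat g^{(i)}(y),g)$ be their realized discrepancies. The number $N=N_n$ may grow polynomially or faster. We only assume that

$$\ell:=\lceil\log(nN)\rceil=n^{o(1)}.\tag{2}$$

Call statistics $\hat\Delta_i$ *consistent above $r_n$* if, for every $\eta>0$,

$$\sup_{g\in\mathcal G_s}P\big(\Delta_i\ge r_n\text{ and }|\hat\Delta_i/\Delta_i-1|>\eta\text{ for some }i\big)\to0.\tag{3}$$

Earlier work on general estimators does not give (3). Deledalle (2017) obtained an unbiased risk estimate for the discrepancy with its arguments reversed, and noted that the underlying identity does not apply to $\Delta_{KL}$. Massa and Benvenuto (2021) treated the predictive risk of the EM algorithm. Oliveira et al. (2022) used thinning to estimate the expected test error of any algorithm at a reduced intensity. These results concern expected losses in the data space. In other models, Bellec and Zhang (2021) control Stein's risk estimate through the gradient of the estimator, while Robins and van der Vaart (2006) allow any estimator but compute it from a separate part of the sample. Baraud et al. (2014) select among arbitrary estimators of a Gaussian mean, with a leading constant larger than one.

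In the next section we prove that, under (1) and (2), *consistency above $r_n$ is achievable for all estimators if and only if $r_n/q_n(s)\to\infty$*, where

$$q_n(s)=n^{-4s/(4s+4\beta+1)}.$$

The condition is necessary already for a constant estimator, so arbitrary dependence on the data does not raise the threshold. Uniformly over $s$ in a compact subinterval of $(1/2,\infty)$, the sharp level is

$$q_n^*(s)=\big(\sqrt{\log\log n}\,/\,n\big)^{4s/(4s+4\beta+1)}.$$

Both levels are polynomially smaller than the usual minimax rate $n^{-2s/(2s+2\beta+1)}$ (cf. Antoniadis and Bigot, 2006). In the setting of Hannig and Lee, $q_n=n^{-4/5}$. Our statistics differ from theirs. They are randomized, and they use each estimator only by running it on $O(\ell^8)$ count vectors.

Several ingredients are borrowed. Lemma 2 is a form of sample amplification (Axelrod et al., 2020, 2022), which Feldman et al. (2026) have already used to evaluate a data-dependent quantity, namely the probability of a data-dependent event. The corrections in Lemma 3 resemble the boosting of Hébert-Johnson et al. (2018), and the covariance term in Lemma 4 resembles the little bootstrap of Breiman (1992). Adaptation uses the method of Lepski (1990). The rates $q_n$ and $q_n^*$ are known from signal detection (Spokoiny, 1996; Ingster et al., 2012), and our lower bounds follow the arguments used there. The main contribution is that these rates are attained for the realized discrepancy of every estimator.

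## 2. Results

The idea is to construct an auxiliary estimator $G$ with two properties. Its error is almost orthogonal to the direction from $G$ to each given estimator, and the length of its error can be estimated. Pythagoras' theorem then gives all the discrepancies at once.

Throughout, (1) and (2) hold, $1/2<s_0\le s\le s_1<\infty$, and $g\in\mathcal G_s$. Positive constants $c,C$ may change from line to line and depend only on $m,M,L,A,\beta,s_0,s_1$. All bounds hold for $n\ge n_0$, where $n_0$ depends only on these parameters and on the sequence $N_n$. Operations on vectors are coordinatewise, and we write $\langle u,u'\rangle_v=\langle u,vu'\rangle$ and $\|u\|_v^2=\langle u,u\rangle_v$. Taylor's formula and the inequality $\log t\le t-1$ give

$$\frac{(a-b)^2}{2\max(a,b)}\le d(a,b)\le\frac{(a-b)^2}{b},\qquad a\ge0,\ b>0.\tag{4}$$

For an integer $1\le D<n/2$, let $\Pi_D$ be the projection onto the frequencies $|k|\le D$, and let $H_D=\mathcal A^{-1}\Pi_D$. This is a real circulant matrix of rank $2D+1$, and

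$$\|H_D\|_{op}\le AD^\beta,\qquad E\|H_D(y-f)\|^2\le\frac{CD^{2\beta+1}}n,\qquad\|\Pi_Du\|_\infty\le\sqrt{2D+1}\,\|\Pi_Du\|.\tag{5}$$

Szkutnik and Grzyb (2012) observed that the discrepancy of an unbounded estimator is not bounded below by a multiple of its squared error. We therefore pass to modified estimators. Let $\bar g$ and $g^\circ$ be the vectors $H_\ell y$ and $\Pi_\ell g$, truncated to $[m,M]$. Put $\hat w=1/(2\bar g)$, $w=1/(2g^\circ)$ and $\epsilon=1/\log\ell$, and define

$$\check g^{(i)}_j=\begin{cases}\hat g^{(i)}_j,&|\hat g^{(i)}_j-\bar g_j|\le\epsilon,\\[2pt] \bar g_j+\{2\bar g_j\,d(\hat g^{(i)}_j,\bar g_j)\}^{1/2},&\text{otherwise,}\end{cases}\qquad\quad\Lambda_i=\|\check g^{(i)}-g\|_{\hat w}.$$

Both $\hat w$ and $\check g^{(i)}$ are functions of the counts, while $w$ is deterministic.

**Lemma 1.** *With probability at least $1-C\ell^{-2}$, one has $\|\hat w-w\|_\infty\le Cn^{-3/8}$ and $|\Lambda_i-\Delta_i^{1/2}|\le C\epsilon\Delta_i^{1/2}$ for all $i$.*

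**Proof.** By (5), $E\|\bar g-g^\circ\|_\infty^2\le C\ell^{2\beta+2}/n$. By Markov's inequality and (2), $\|\bar g-g^\circ\|_\infty\le n^{-3/8}$ with the required probability, which gives the first claim. Further,

$$\|g^\circ-g\|_\infty\le\sum_{|k|>\ell}|c_k(g)|\le C\ell^{1/2-s},$$

so that $\|\bar g-g\|_\infty\le\epsilon^2$ on the same event. Fix $i$ and $j$ and omit them from the notation. It suffices to show that

$$(\check g-g)^2/(2\bar g)=(1+O(\epsilon))\,d(\hat g,g).\tag{6}$$

If $|\hat g-\bar g|\le\epsilon$, then $d(\hat g,g)=(\hat g-g)^2/(2\xi)$ with $|\xi-\bar g|\le\epsilon$, and (6) follows. Otherwise, (4) gives $d(\hat g,\bar g)\ge c\epsilon|\hat g-\bar g|\ge c\epsilon^2$. Hence

$$|d(\hat g,g)-d(\hat g,\bar g)|=|d(\bar g,g)+(\hat g-\bar g)\log(\bar g/g)|\le C\epsilon^4+C\epsilon^2|\hat g-\bar g|\le C\epsilon\,d(\hat g,\bar g).$$

Also $\check g-\bar g\ge c\epsilon$, so that $\check g-g=(1+O(\epsilon))(\check g-\bar g)$. Since $(\check g-\bar g)^2/(2\bar g)=d(\hat g,\bar g)$, we again obtain (6). $\square$

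The constructions below are defined for any integer $D\in[\ell^{18},n^{2/3}]$. In Lemmas 2–5 we assume that

$$\ell^{18}n^{1/(2s+2\beta+1)}\le D\le n^{2/3}.\tag{7}$$

Write

$$H=H_D,\qquad\theta=Hf=\Pi_Dg,\qquad\sigma=\sigma_D=\frac{D^{2\beta+1/2}}n,\qquad\delta=\frac{\ell^4}{\sqrt D},\qquad\tau=\frac{\sqrt\sigma}{4\ell}.$$

A *split* of a count vector $y$ is the following random operation, which removes a few counts and replaces them with synthetic ones. Divide each $y_j$ multinomially into $y_j',y_j'',z_j$, with probabilities $1/2$, $1/2-\delta$ and $\delta$. Let $D'=\lceil D\ell^{-18}\rceil$ and $\bar f=(2\Pi_{D'}y')_+$, and draw $z'\sim\mathcal P(\delta\bar f)$. The result of the split is the pair

$$\tilde y=y'+y''+z',\qquad X=Hz/\delta.$$

**Lemma 2.** *If $y\sim\mathcal P(f)$, then $X$ and $\tilde y$ are independent, and the law of $\tilde y$ is within $C\ell^{-5}$ of $\mathcal P(f)$ in total variation. Moreover, for any fixed $u$ with $\|u\|\le1$,*

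$$P(|\langle u,X-\theta\rangle|>\tau)\le2e^{-c\ell^2},\tag{8}$$

$$P(|\langle u,X-Hy\rangle|>\tau\mid y)\le2e^{-c\ell}\quad\text{if }\max_jy_j\le M\log n.\tag{9}$$

**Proof.** The vectors $y',y'',z$ are independent and Poisson, which gives the first claim. Given $y'$, the vector $y''+z'$ has law $\mathcal P(f/2+\delta(\bar f-f))$. By (4), its KL divergence from $\mathcal P(f/2)$ is at most $2\delta^2n\|\bar f-f\|^2/m$. By (1) and (7),

$$nE\|\bar f-f\|^2\le2M(2D'+1)+nA^2L^2(D')^{-2s-2\beta}\le CD\ell^{-18}.$$

The expected divergence is thus at most $C\ell^{-10}$, and Pinsker's inequality gives the second claim.

Both inner products have the form $\sum_j\mu_j(z_j-Ez_j)$ with $\mu=H^Tu/(n\delta)$. In (8) the $z_j$ are Poisson with means at most $\delta M$. In (9) they are conditionally binomial with means at most $\delta M\ell$. In both cases, Bernstein's inequality bounds the probability by

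$$2\exp\Big\{-\frac{\tau^2}{2\sum_j\mu_j^2Ez_j+\tau\|\mu\|_\infty}\Big\}.$$

It remains to note that, by (5) and $D\le n^{2/3}$,

$$\delta\sum_j\mu_j^2\le\frac{A^2D^{2\beta}}{n\delta}=\frac{A^2\sigma}{\ell^4},\qquad\|\mu\|_\infty\le\frac{CD^{\beta+1/2}}{n\delta}\le\frac{C\sqrt\sigma}{\ell^4}.\qquad\square$$

Only the laws of $\tilde y$ and $y$ are close. An unstable estimator may take unrelated values at these two vectors, so validating it at $\tilde y$ need not reveal its discrepancy at $y$. Instead, we use repeated splits to build $G$.

For a count vector $y$ and $G\in\mathbb R^n$, let $u_i(y,G)$ be the vector $\hat w(y)(\check g^{(i)}(y)-G)$ scaled to norm one, or zero if this vector vanishes. Define randomized maps $F_t$ and $G_t$ of a count vector recursively, with fresh randomization in each split. Start with $F_0=0$.

* To compute $G_t(y)$, split $y$ into $(\tilde y,X)$ and return $F_t(\tilde y)$. The vector $X$ is not used.
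* To compute $F_{t+1}(y)$, split $y$ into $(\tilde y,X)$ and compute $G=G_t(\tilde y)$. Among the vectors $u_i(\tilde y,G)$, let $u$ be the first that maximizes $|S|$, where $S=\langle u,X-G\rangle$. Put $\gamma=\operatorname{sign}(S)(|S|-\tau)_+$ and return the projection of $G+\gamma u$ onto the ball $\{\|\cdot\|\le M\}$.

Finally, let $G(y)=G_t(y)$, with $t$ drawn uniformly from $\{0,\dots,\ell^5-1\}$. Write $R(G)=\|G-\theta\|^2+\sigma$.

**Lemma 3.** *With probability at least $1-C\ell^{-2}$, the vector $G=G(y)$ satisfies*

$$\max_i|\langle u_i(y,G),\theta-G\rangle|\le\ell^{-1}R(G)^{1/2}.\tag{10}$$

**Proof.** Let $I(y,G)$ be the indicator that (10) fails, and put

$$\Psi(G)=\log\{R(G)/\sigma\},\qquad W(y,G)=\Psi(G)-I(y,G)/(4\ell^2).$$

Since $\|\theta\|\le M$ and $\sigma\ge1/n$, we have $0\le\Psi\le C\ell$ and $|W|\le C\ell$ whenever $\|G\|\le M$.

Consider the computation of $F_{t+1}(y)$, in which $G=G_t(\tilde y)$. The vector $X$ is independent of $(\tilde y,G)$. By (8), outside an event of probability $2Ne^{-c\ell^2}\le\ell^{-5}$, we have $|\langle u_i(\tilde y,G),X-\theta\rangle|\le\tau$ for all $i$. Then $\gamma\langle u,\theta-G\rangle\ge\gamma^2$. As the projection does not increase the distance to $\theta$,

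$$R(F_{t+1}(y))\le R(G)-\gamma^2.$$

If in addition $I(\tilde y,G)=1$, then $|\gamma|\ge\ell^{-1}R(G)^{1/2}-2\tau\ge R(G)^{1/2}/(2\ell)$. In either case, $\Psi(F_{t+1}(y))\le W(\tilde y,G)$.

Put $\psi_t=E\Psi(F_t(y))$ and $p_t=EI(y,G_t(y))$. By Lemma 2, replacing $\tilde y$ with $y$ changes the expectation of a randomized function bounded by $C\ell$ by at most $C\ell^{-4}$. We use this twice, the second time in the definition of $G_t$:

$$\begin{aligned}\psi_{t+1}&\le EW(\tilde y,G_t(\tilde y))+C\ell^{-4}\\&\le E\Psi(G_t(y))-\frac{p_t}{4\ell^2}+C\ell^{-4}\le\psi_t-\frac{p_t}{4\ell^2}+C\ell^{-4}.\end{aligned}$$

Summing over $t<\ell^5$ gives $\ell^{-5}\sum_tp_t\le4\ell^2(\ell^{-5}\psi_0+C\ell^{-4})\le C\ell^{-2}$. $\square$

Next we estimate the error of $G=G(y)$. From now on, $X$ denotes the unused vector from the first split in the computation of $G$. Since $E\|X-\theta\|^2$ is far larger than $\sigma$, we use $X$ only in linear terms, and use $U=Hy$ in the quadratic ones.

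Generate $\ell^2$ further copies $G^{1},\dots,G^{\ell^2}$ of $G(y)$, independently given $y$, and let $G'$ be the first of them that is nearest to $G$ in the norm $\|\cdot\|$. For $v\in\mathbb R^n$, define

$$V_v=\frac1n\sum_{j,k}v_jH_{jk}^2y_k,\qquad Q_v=\|G-U\|_v^2-V_v+2\langle G-G',U-X\rangle_v.$$

**Lemma 4.** *There is $c_0>0$, depending only on $m,M,A$, such that for every $\kappa\ge1$, with probability at least $1-2e^{-c_0\kappa^2}-C\ell^{-2}$,*

$$\big|Q_{\hat w}-\|G-\theta\|_{\hat w}^2\big|\le(\kappa+1)\sigma+CR(G)/\ell.$$

**Proof.** Expanding $\|G-U\|_v^2$ around $\theta$ gives the identity

$$\|G-\theta\|_v^2-Q_v=\big(V_v-\|U-\theta\|_v^2\big)+2\langle G-\theta,X-\theta\rangle_v+2\langle G'-\theta,U-X\rangle_v.\tag{11}$$

It is linear in $v$, so we treat $v=w$ and $v=\hat w-w$ separately. Events of probability $O(\ell^{-2})$ will be discarded.

By exchangeability, $G$ is strictly closer to $\theta$ than all its copies with probability at most $\ell^{-2}$. Otherwise some copy is within $2\|G-\theta\|$ of $G$, and hence

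$$\|G'-\theta\|\le3\|G-\theta\|.\tag{12}$$

Take $v=w$. Since $X$ is independent of $G$, inequality (8) bounds the second term of (11) by $C\tau\|G-\theta\|$. By Lemma 1 of Szkutnik and Grzyb (2012), $P(\max_jy_j>M\log n)=o(n^{-1})$ when all means are at most $M$. Given $y$, each copy $G^a$ is independent of $X$. Thus (9) and a union bound give

$$|\langle G^a-\theta,U-X\rangle_w|\le C\tau\|G^a-\theta\|,\qquad a=1,\dots,\ell^2.$$

This applies in particular to $G'$. By (12), the last two terms of (11) are at most $C\tau\|G-\theta\|\le CR(G)/\ell$ in absolute value.

For the first term, write $\xi=y-f$ and $B=n^{-1}H^T\operatorname{diag}(w)H$. Then $\|U-\theta\|_w^2=\xi^TB\xi$ and $V_w=\sum_kB_{kk}y_k$ have the same mean. By (5), $\|B\|_{op}\le C\sigma/\sqrt D$, and the Hilbert–Schmidt norm satisfies $\|B\|_{HS}\le C\sigma$, with constants depending only on $m$ and $A$. We use the following inequality of Götze et al. (2021, Proposition 1.1). If the $\xi_j$ are independent and centred, with sub-exponential norms at most $b$, and $B$ is symmetric, then

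$$P(|\xi^TB\xi-E\xi^TB\xi|\ge r)\le2\exp\Big[-c'\min\Big\{\frac{r^2}{b^4\|B\|_{HS}^2},\Big(\frac r{b^2\|B\|_{op}}\Big)^{1/2}\Big\}\Big],$$

where $c'$ is an absolute constant. Here $b$ depends only on $M$. For $r=\kappa\sigma$, the bound is at most $2e^{-c_0\kappa^2}+2e^{-cD^{1/4}}$. The columns of the circulant matrix $H$ have equal norms, so $0\le B_{kk}\le C\sigma\sqrt D/n$ and $\operatorname{Var}V_w\le C\sigma^2D/n\le C\sigma^2n^{-1/3}$. We may therefore assume that $|V_w-EV_w|\le\sigma$. The first term of (11) is then at most $(\kappa+1)\sigma$ in absolute value.

Now take $v=\hat w-w$, and let $\mathbf 1$ be the vector of ones. By (5),

$$EV_{\mathbf 1}=E\|U-\theta\|^2\le C\sigma\sqrt D,\qquad E\|X-\theta\|^2=\delta^{-1}E\|U-\theta\|^2\le C\sigma D\ell^{-4}.$$

By Markov's inequality, we may assume that $V_{\mathbf 1}+\|U-\theta\|^2\le\ell^2\sigma n^{1/3}$ and $\|X-\theta\|^2\le\sigma n^{2/3}$. Lemma 1, (12) and the Cauchy–Schwarz inequality then bound the absolute value of (11) by $Cn^{-3/8}\ell^2n^{1/3}R(G)$. By (2), this is at most $R(G)/\ell$. $\square$

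The two properties of $G$ are combined in the statistic

$$\hat\Lambda_{i,D}=\big(\|\check g^{(i)}-G\|_{\hat w}^2+Q_{\hat w}\big)_+^{1/2},$$

whose computation needs $O(\ell^7)$ runs of each estimator.

**Lemma 5.** *There is a constant $C_1$ such that for every $\kappa\ge1$, with probability at least $1-2e^{-c_0\kappa^2}-C\ell^{-2}$,*

$$|\hat\Lambda_{i,D}-\Lambda_i|\le C\Lambda_i/\ell+2\sqrt{\kappa\sigma_D}+C_1D^{-s}\quad\text{for all }i.$$

**Proof.** Work on the events of Lemmas 3 and 4. Put

$$T_i=\|\check g^{(i)}-\theta\|_{\hat w}^2,\qquad S_i=\|\check g^{(i)}-G\|_{\hat w}^2+\|G-\theta\|_{\hat w}^2.$$

The weights lie in $[1/(2M),1/(2m)]$, so $R(G)\le C(S_i+\sigma)$. By (10),

$$|T_i-S_i|=2|\langle\hat w(\check g^{(i)}-G),G-\theta\rangle|\le C(S_i+\sigma)/\ell.$$

In particular, $S_i+\sigma\le2(T_i+\sigma)$. Lemma 4 now gives $|\hat\Lambda_{i,D}^2-T_i|\le CT_i/\ell+3\kappa\sigma$, and hence

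$$|\hat\Lambda_{i,D}-T_i^{1/2}|\le CT_i^{1/2}/\ell+2\sqrt{\kappa\sigma}.$$

Finally, $|T_i^{1/2}-\Lambda_i|\le\|\theta-g\|_{\hat w}\le CD^{-s}$. $\square$

We can now prove the main results.

**Theorem 1.** *Assume (1) and (2), and let $s>1/2$ be known. For arbitrary estimators $\hat g^{(1)},\dots,\hat g^{(N)}$ there are randomized statistics $\hat\Delta_i\ge0$ with the following property. For $n\ge n_0$, $g\in\mathcal G_s$ and $\kappa\ge1$, with probability at least $1-2e^{-c_0\kappa^2}-C\ell^{-2}$,*

$$\big|\hat\Delta_i^{1/2}-\Delta_i^{1/2}\big|\le C\epsilon\,\Delta_i^{1/2}+C\sqrt{\kappa\,q_n(s)}\quad\text{for all }i,\tag{13}$$

*where $\epsilon=1/\log\ell\to0$. In particular, (3) holds whenever $r_n/q_n(s)\to\infty$.*

**Proof.** Take $D=\lceil n^{2/(4s+4\beta+1)}\rceil$ and $\hat\Delta_i=\hat\Lambda_{i,D}^2$. Condition (7) holds by (2), because

$$\frac1{2s+2\beta+1}<\frac2{4s+4\beta+1}<\frac23.\tag{14}$$

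Since $\sigma_D+D^{-2s}\le Cq_n(s)$, Lemmas 1 and 5 give (13). To obtain (3), let $\kappa\to\infty$ with $\kappa q_n(s)/r_n\to0$. $\square$

**Theorem 2.** *Assume (1) and (2). For arbitrary estimators $\hat g^{(1)},\dots,\hat g^{(N)}$ there are randomized statistics $\hat\Delta_i^*\ge0$, constructed without knowledge of $s$ or $L$, with the following property. Let $1/2<s_0\le s_1<\infty$. For $n\ge n_0$, $s\in[s_0,s_1]$ and $g\in\mathcal G_s$, with probability at least $1-C/\log n$,*

$$\big|(\hat\Delta_i^*)^{1/2}-\Delta_i^{1/2}\big|\le C\epsilon\,\Delta_i^{1/2}+C\sqrt{q_n^*(s)}\quad\text{for all }i.\tag{15}$$

*On the same event, any index $\hat\imath$ that minimizes $\hat\Delta_i^*$ satisfies*

$$\Delta_{\hat\imath}^{1/2}\le(1+C\epsilon)\min_i\Delta_i^{1/2}+C\sqrt{q_n^*(s)}.\tag{16}$$

**Proof.** Put $\kappa=(2c_0^{-1}\log\log n)^{1/2}$, and let $D$ range over the powers of two in $[\ell^{18},n^{2/3}]$. Define the non-empty compact sets

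$$J_{i,D}=\big\{a\ge0:\ |\hat\Lambda_{i,D}-a|\le a/\sqrt\ell+3\sqrt{\kappa\sigma_D}\big\}.$$

For each $i$, take the smallest $D_i$ in this range for which $\bigcap_{D\ge D_i}J_{i,D}$ is non-empty. Let $a_i$ be the smallest point of that intersection, and put $\hat\Delta_i^*=a_i^2$.

Let $D_*$ be the smallest power of two with $C_1D_*^{-s}\le\sqrt{\kappa\sigma_{D_*}}$. Then $D_*\asymp(n/\kappa)^{2/(4s+4\beta+1)}$ and $\kappa\sigma_{D_*}\le Cq_n^*(s)$. The gaps in (14) are bounded away from zero on $[s_0,s_1]$, so $D_*$ belongs to the range, and every $D\ge D_*$ in the range satisfies (7).

There are $O(\log n)$ such values. By Lemma 5, with probability at least $1-C/\log n$ we have $\Lambda_i\in J_{i,D}$ for all $i$ and all $D\ge D_*$. Then $D_i\le D_*$, so both $a_i$ and $\Lambda_i$ lie in $J_{i,D_*}$, and

$$|a_i-\Lambda_i|\le(a_i+\Lambda_i)/\sqrt\ell+6\sqrt{\kappa\sigma_{D_*}}.$$

Together with Lemma 1, this gives (15). Applying (15) to $\hat\imath$ and to a minimizer of $\Delta_i$ gives (16). $\square$

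The index $i$ may label bandwidths, penalty parameters, EM iterations or unrelated algorithms. By (16), the ratio $\Delta_{\hat\imath}/\min_i\Delta_i$ tends to one in probability whenever $\min_i\Delta_i/q_n^*(s)\to\infty$ in probability. The next theorem shows that the levels for estimating the discrepancy in Theorems 1 and 2 are sharp.

**Theorem 3.** *Assume (1). In each of the following cases there are numbers $a_n>0$ such that the assertion holds for the constant estimator $\hat g\equiv a_n$. Here $\Delta=\Delta_{KL}(\hat g,g)$, and the infimum is over all randomized statistics.*

*(i) For every $s>1/2$ and every $K>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\Delta}\ \sup_{g\in\mathcal G_s}P\big(\Delta\ge Kq_n(s),\ |\hat\Delta/\Delta-1|>1/4\big)>0.$$

*(ii) For $1/2<s_0<s_1<\infty$ and sufficiently small $K>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\Delta}\ \sup_{s_0\le s\le s_1}\ \sup_{g\in\mathcal G_s}P\big(\Delta\ge Kq_n^*(s),\ |\hat\Delta/\Delta-1|>1/4\big)>0.$$

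**Proof.** In case (i), put $\kappa=1$ and $s_0=s_1=s$. In case (ii), put $\kappa=\sqrt{\log\log n}$. Let $r(s)=K(\kappa/n)^{4s/(4s+4\beta+1)}$ and $g_0=(m+M)/2$, and define $a_n>g_0$ by $d(a_n,g_0)=r(s_1)$. Below, $n$ is large given $K$, and the constants do not depend on $K$.

With $e_k=(\sqrt2\cos2\pi kx_j)_j$ and signs $\omega_k=\pm1$, set

$$g_\omega=g_0+\rho\sum_{D<k\le2D}\omega_ke_k,\qquad D=D(s)=\Big\lfloor\frac12\Big(\frac{L^2}{4Mr(s)}\Big)^{1/(2s)}\Big\rfloor,\qquad\rho^2=\frac{4Mr(s)}D.$$

Then $2D<n/2$ and $(2D)^{2s}\rho^2D\le L^2$. Both $g_\omega$ and $\mathcal Ag_\omega$ are uniformly within $C\rho D\le CD^{1/2-s}\to0$ of $g_0$. Hence $g_\omega\in\mathcal G_s$. By (4) and orthogonality,

$$\Delta_{KL}(a_n,g_\omega)\ge\rho^2D/(2M)=2r(s)\ge2r(s_1).$$

Let $Z_\omega$ be the likelihood ratio of $\mathcal P(\mathcal Ag_\omega)$ to $P_0=\mathcal P(g_0)$. The Poisson generating function gives

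$$E_0Z_\omega Z_{\omega'}=\exp\{n\langle\mathcal Ag_\omega-g_0,\mathcal Ag_{\omega'}-g_0\rangle/g_0\}.\tag{17}$$

Let $\bar Z_s$ be the average of $Z_\omega$ over all signs. Then

$$E_0\bar Z_s^2=\prod_{D<k\le2D}\cosh\frac{n\rho^2|\lambda_k|^2}{g_0}\le\exp\{Cn^2r(s)^2D^{-1-4\beta}\}\le\exp\{CK^{2+(4\beta+1)/(2s)}\kappa^2\}.$$

In case (i), put $Z=\bar Z_s$, so that $E_0Z^2$ is bounded. In case (ii), $D(s)$ is the integer part of a continuous function and $D(s_0)/D(s_1)\ge n^c$. We can thus choose at least $c\log n$ values of $s$ for which the $D(s)$ are distinct powers of two. Let $Z$ be the average of the corresponding $\bar Z_s$. Their frequency bands are disjoint, so $E_0\bar Z_s\bar Z_{s'}=1$ for $s\ne s'$, by (17). Therefore $E_0Z^2\le1+C(\log n)^{CK^2-1}$ for $K\le1$, which is bounded if $K$ is small.

Let $p$ be the supremum in the assertion for a given $\hat\Delta$, and let $\mathcal E=\{\hat\Delta\ge3r(s_1)/2\}$. Since $g_0\in\mathcal G_{s_1}$, we have $P_0(\mathcal E)\le p$, while $\mathcal E$ has probability at least $1-p$ under each $g_\omega$. Consequently,

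$$1-p\le E_0(ZI_{\mathcal E})\le(p\,E_0Z^2)^{1/2},$$

and $p$ is bounded away from zero. $\square$

The restriction on the size of the discrepancy is thus unavoidable in general. For signals with random Fourier signs and polynomial decay it holds automatically, whatever the estimators are.

**Corollary 1.** *Assume (1) and (2), let $\alpha>1/2$, and let*

$$g=g_0+\rho\sum_{1\le k<n/2}\omega_kk^{-\alpha-1/2}e_k,$$

*with $g_0$ and $e_k$ as above and independent uniform signs $\omega_k$. Let the constant $\rho>0$ be so small that $g$ and $\mathcal Ag$ always take values in $[m,M]$. Then, for any estimators chosen before the signs are drawn, under the joint law of $(\omega,y)$,*

$$\max_i\Big|\frac{\hat\Delta_i^*-\Delta_i}{\Delta_i}\Big|\xrightarrow{P}0\qquad\text{and}\qquad\frac{\Delta_{\hat\imath}}{\min_i\Delta_i}\xrightarrow{P}1.$$

**Proof.** Choose $s\in(1/2,\alpha)$ so close to $\alpha$ that $4s/(4s+4\beta+1)>2\alpha/(2\alpha+2\beta+1)$. Then $g\in\mathcal G_s$ for some $L$ that depends neither on $n$ nor on $\omega$. Put $D=\lceil\ell n^{1/(2\alpha+2\beta+1)}\rceil$, so that $D^{-2\alpha}/q_n^*(s)\to\infty$. By Theorem 2, it suffices to show that $\min_i\Delta_i\ge cD^{-2\alpha}$ with probability tending to one. Here constants may also depend on $\alpha$ and $\rho$.

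Let $b^{(i)}$ be $\hat g^{(i)}$ truncated to $[m,M]$. Truncation does not increase the discrepancy, so $\Delta_i\ge\|b^{(i)}-g\|^2/(2M)$ by (4). For $D<k\le2D$, guess $\omega_k$ by the sign of $\langle b^{(i)},e_k\rangle$, taking $+1$ at zero. If at least $D/4$ guesses are wrong, then $\Delta_i\ge cD^{-2\alpha}$. Let $\mathcal E$ be the event that, for some $i$, fewer than $D/4$ are wrong.

Let $P'$ be the joint law of $(\omega,y)$ when $y$ is generated with the terms $D<k\le2D$ deleted from $g$. Under $P'$ these signs are independent of $y$, so Hoeffding's inequality gives $P'(\mathcal E)\le Ne^{-D/8}$. By (4), the KL divergence of $P$ from $P'$ is at most $CnD^{-2\alpha-2\beta}=o(D)$. Fano's inequality yields

$$P(\mathcal E)\le\frac{o(D)+\log2}{D/8-\log N}\to0.\qquad\square$$

Note that, for known $s$ and $L$, solving (13) for $\Delta_i$ gives KL confidence balls that are centred at arbitrary full-data estimators and valid uniformly over $\mathcal G_s$. The randomization in Theorems 1 and 2 can be removed by taking conditional medians given $y$, which at most doubles the error probabilities but loses the bound on the number of runs. Finally, the results are asymptotic. The powers of $\ell$ were chosen to keep the proofs short and are too large to serve as practical recommendations.

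## References

Antoniadis, A., Bigot, J., 2006. Poisson inverse problems. Annals of Statistics 34, 2132–2158.

Axelrod, B., Garg, S., Han, Y., Sharan, V., Valiant, G., 2022. On the statistical complexity of sample amplification. arXiv:2201.04315.

Axelrod, B., Garg, S., Sharan, V., Valiant, G., 2020. Sample amplification: increasing dataset size even when learning is impossible. In: Proceedings of the 37th International Conference on Machine Learning.

Baraud, Y., Giraud, C., Huet, S., 2014. Estimator selection in the Gaussian setting. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 50, 1092–1119.

Bellec, P.C., Zhang, C.-H., 2021. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Annals of Statistics 49, 1864–1903.

Breiman, L., 1992. The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. Journal of the American Statistical Association 87, 738–754.

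Deledalle, C.-A., 2017. Estimation of Kullback–Leibler losses for noisy recovery problems within the exponential family. Electronic Journal of Statistics 11, 3141–3164.

Feldman, V., Kale, S., Majid, M., Talwar, K., 2026. Data-dependent probability estimation via sample amplification. arXiv:2611.28399.

Götze, F., Sambale, H., Sinulis, A., 2021. Concentration inequalities for polynomials in α-sub-exponential random variables. Electronic Journal of Probability 26, paper 48.

Hannig, J., Lee, T.C.M., 2006. On Poisson signal estimation under Kullback–Leibler discrepancy and squared risk. Journal of Statistical Planning and Inference 136, 882–908.

Hébert-Johnson, Ú., Kim, M.P., Reingold, O., Rothblum, G.N., 2018. Multicalibration: calibration for the (computationally-identifiable) masses. In: Proceedings of the 35th International Conference on Machine Learning.

Ingster, Yu.I., Sapatinas, T., Suslina, I.A., 2012. Minimax signal detection in ill-posed inverse problems. Annals of Statistics 40, 1524–1549.

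Lepski, O.V., 1990. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and its Applications 35, 454–466.

Massa, P., Benvenuto, F., 2021. Predictive risk estimation for the expectation maximization algorithm with Poisson data. Inverse Problems 37, 045013.

Oliveira, N.L., Lei, J., Tibshirani, R.J., 2022. Unbiased test error estimation in the Poisson means problem via coupled bootstrap techniques. arXiv:2212.01943.

Robins, J., van der Vaart, A., 2006. Adaptive nonparametric confidence sets. Annals of Statistics 34, 229–253.

Spokoiny, V.G., 1996. Adaptive hypothesis testing using wavelets. Annals of Statistics 24, 2477–2498.

Szkutnik, Z., Grzyb, Ł., 2012. A note on consistent estimation of Kullback–Leibler discrepancy in Poisson regression. Journal of Statistical Planning and Inference 142, 1619–1622.
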